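# Pooled Preferences: When Is an Average of Similar Bradley–Terry Models Again Bradley–Terry?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer learning for pairwise comparisons pools the data of $K$ similar attributes and fits one Bradley–Terry model. The theory of Hermes, van Heerwaarden and Behrouzi assumes that the pooled probabilities follow this model exactly. We ask how large the error in that assumption must be when the attributes differ. On the complete graph with $M$ objects, the error is bounded below by a constant multiple of the between-attribute variance, for all sufficiently similar attributes, if and only if $K\le M/2$. This holds for every primary parameter without ties and for all pooling weights. On an Erdős–Rényi graph with edge probability $p\le1/2$, the threshold has order $Mp/\log(Mp)$, down to the connectivity scale. This is the order of the chromatic number, and it is smaller than a parameter count suggests. Above the threshold, the rate at which disagreement can be detected from pooled data deteriorates from $n^{-1/4}$ to $n^{-1/6}$ or worse. Finally, for well-spread primary log-worths and up to a small power of $M$ informative attributes, the assumption holds only if all these attributes are identical.

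## 1 Introduction

Preferences over a set of objects are often recorded on several attributes, such as the taste, colour and overall quality of a food. When one attribute is of primary interest, comparisons on similar attributes can improve its estimation. Hermes et al. (2024) develop this idea for the Bradley–Terry model (Bradley & Terry, 1952). They fit one model to the pooled data and then correct it with the primary data. Their error bounds rest on a compatibility condition, their Assumption 3, under which the averaged comparison probabilities are again Bradley–Terry probabilities. They point out that this is not automatic, but do not examine when it holds or how badly it can fail.

The pooled probabilities are those of a finite mixture, and the closest earlier work concerns the identifiability of such mixtures. Zhang et al. (2022) prove generic identifiability for two Bradley–Terry components and at least five objects; see Fang et al. (2026) for a recent survey. Chierichetti et al. (2018) also use choices from triples. Zhao et al. (2016) show that two different $K$-component Plackett–Luce mixtures can coincide when $M\le 2K-1$, using components in which all but one object are tied. Pukdee et al. (2026) characterise when a general distribution of comparisons has a Bradley–Terry representation. These results do not describe a mixture whose components nearly coincide, which is the situation in transfer learning. Such a mixture lies near a singular point of the model, where the behaviour depends on second-order identifiability (Chen, 1995; Ho & Nguyen, 2016).

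We ask how many similar attributes can be pooled before their disagreement can cancel. Disagreement affects the fit at second order, so the natural size of the incompatibility is the between-attribute variance. We determine the largest number of attributes for which the incompatibility always has this size. The answer is exactly $\lfloor M/2\rfloor$ on the complete graph, and it has order $Mp/\log(Mp)$ on an Erdős–Rényi graph. Neither result requires generic parameters. We also show that, in a wide asymptotic regime, the compatibility condition forces all informative attributes to equal the primary attribute.

The proofs use several existing ideas. For the complete graph, we use the realisation of positive semidefinite Löwner matrices by resolvents (Löwner, 1934; Agler & McCarthy, 2002). We also use rational functions with prescribed real critical points (Eremenko & Gabrielov, 2002), which we construct from equilibrium equations of the type studied by Stieltjes (1885). For random graphs, we use orthogonal representations (Lovász, 1979) and adapt the sparse-basis argument developed for minrank by Golovnev et al. (2018) and Alon et al. (2020). Their bounds require a nonzero diagonal, whereas our matrix is skew-symmetric. The result for the complete graph takes the place of that requirement.

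Section 2 defines the incompatibility and relates it to a geometric problem. Section 3 states the main results, Section 4 gives examples, and Section 5 concludes. All proofs are in the Supplementary material.

## 2 Methodology

We write $\sigma(x)=1/(1+e^{-x})$ and $\operatorname{logit}=\sigma^{-1}$. The comparison graph is $\mathcal G=(\mathcal V,\mathcal E)$, with $M\ge2$ vertices, maximum degree $d_{\max}$ and chromatic number $\chi(\mathcal G)$. The Erdős–Rényi distribution is denoted by $\mathcal G_{M,p}$. An unmarked norm is Euclidean. All parameters are population quantities, and all log-worth vectors are centred.

### 2.1 Pooled Bradley–Terry probabilities

There are $K$ attributes, with log-worth vectors $u^{(0)},\dots,u^{(K-1)}\in\mathbb R^M$. The primary vector is $\alpha=u^{(0)}$, and the discrepancies are $\delta^{(s)}=\alpha-u^{(s)}$. Attribute $s$ supplies a fraction $w_s>0$ of the comparisons on each edge, where $\sum_sw_s=1$. The pooled probability that object $j$ is preferred to object $l$ is

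$$
\bar\pi_{jl}=\sum_{s}w_s\,\sigma\big(u_j^{(s)}-u_l^{(s)}\big).
$$

With $\bar u=\sum_sw_su^{(s)}$, define the between-attribute variance and the incompatibility by

$$
V=\sum_sw_s\|u^{(s)}-\bar u\|^2,\qquad
\Delta=\min_{u\in\mathbb R^M}\ \max_{(j,l)\in\mathcal E}\big|\operatorname{logit}\bar\pi_{jl}-(u_j-u_l)\big|.
$$

The attributes are identical exactly when $V=0$. The compatibility condition of Hermes et al. (2024) states that $\Delta=0$ on the complete graph.

### 2.2 Resolution of a design

We say that $(\mathcal G,\alpha)$ *resolves $K$ attributes* if there are $c,\varepsilon>0$ such that

$$
\Delta\ge cV\quad\text{for all weights and all attributes with }\max_s\|\delta^{(s)}\|_\infty\le\varepsilon. \tag{1}
$$

The *resolution* $K^*(\mathcal G,\alpha)$ is the largest such $K$. To study it, put

$$
y_j=e^{\alpha_j},\qquad t_{jl}=\tanh\frac{\alpha_j-\alpha_l}{2}=\frac{y_j-y_l}{y_j+y_l}.
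$$

Borrowing a term from rigidity theory (Connelly & Whiteley, 1996), we call points $z_1,\dots,z_M\in\mathbb R^d$ a *flex* if they are not all equal and there are real numbers $a_1,\dots,a_M$ with

$$
t_{jl}\,\|z_j-z_l\|^2=a_j-a_l\qquad\text{for all }(j,l)\in\mathcal E. \tag{2}
$$

The point $z_j$ describes how the log-worth of object $j$ varies across the attributes. Equation (2) says that the second-order effect of this variation can be absorbed by changing the pooled log-worths.

## 3 Statistical properties

We first reduce the problem to flexes, and then treat complete and random graphs.

**Assumption 1.** The graph $\mathcal G$ is connected and the entries of $\alpha$ are distinct.

**Proposition 1 (Reduction to flexes).** *Suppose Assumption 1 holds.*

*(a) If there is no flex in $\mathbb R^{K-1}$, then (1) holds.*

*(b) If there is a flex in $\mathbb R^{K-1}$, then for every choice of weights there are attributes, indexed by $\varepsilon\downarrow0$, with primary vector $\alpha$ and*
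$$
\max_s\|\delta^{(s)}\|_\infty=O(\varepsilon),\qquad V=\varepsilon^2,\qquad \Delta=O(\varepsilon^3).
$$

*Hence $K^*(\mathcal G,\alpha)$ is the smallest dimension in which a flex exists.*

For similar attributes, $\Delta=O(V)$ always holds by Lemma 1 below. Thus $\Delta$ has exactly the order of $V$ up to the threshold $K^*$, and can be as small as $O(V^{3/2})$ above it.

### 3.1 Thresholds

**Theorem 1 (Complete graph).** *If $\mathcal G$ is complete and Assumption 1 holds, then*
$$
K^*(\mathcal G,\alpha)=\lfloor M/2\rfloor .
$$

The threshold depends neither on the range of the log-worths nor on their spacing. In particular, when $M\ge2K$, sufficiently similar attributes are compatible only if they are identical.

The pooled likelihood involves only the observed pairs. It is therefore natural to measure the incompatibility on the random graphs used by Hermes et al. (2024).

**Theorem 2 (Erdős–Rényi graph).** *Let $\mathcal G\sim\mathcal G_{M,p}$ with $24\log M\le Mp\le M/2$. With probability tending to one as $M\to\infty$, simultaneously for all $\alpha$ with distinct entries,*
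$$
\frac{Mp}{100\log(Mp)}\ \le\ K^*(\mathcal G,\alpha)\ \le\ \chi(\mathcal G)\ \le\ \frac{Mp}{\log(Mp)}.
$$
*The middle inequality holds for every graph.*

The attributes have about $KM$ parameters and the graph has about $M^2p/2$ edges, which suggests a threshold near $Mp/2$. Theorem 1 agrees with this count at $p=1$. Theorem 2 shows that it is too large by a logarithmic factor for $p\le1/2$. Removing half of the pairs at random already lowers the resolution from $M/2$ to order $M/\log M$.

The threshold also governs whether disagreement can be seen in pooled data.

**Corollary 1 (Detection of disagreement).** *Fix the weights and a design satisfying Assumption 1. Each edge is compared $n$ times. For each comparison, the attribute is drawn independently according to the weights and is not recorded. Consider the null hypothesis that all attributes share one unknown log-worth vector.*

*(a) If $K\le K^*$ and $n^{1/4}r_n\to\infty$, there is a consistent test against the alternatives in the neighbourhood (1) with $\sqrt V\ge r_n$.*

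*(b) If $K>K^*$ and $0<r_n=o(n^{-1/6})$, there are alternatives converging to $\alpha$, with $\sqrt V=r_n$, whose total variation distance from the null family tends to zero.*

### 3.2 Exact compatibility

With somewhat more attributes, the incompatibility can vanish exactly.

**Proposition 2 (Compatible attributes).** *Suppose Assumption 1 holds and $K\ge\min\{M,\,2d_{\max}+1\}$. For every choice of weights, there are attributes arbitrarily close to the primary vector $\alpha$ with $V>0$ and $\Delta=0$.*

The radius $\varepsilon$ in (1) comes from a compactness argument and depends on the design. For an asymptotic statement in which $K$ grows with $M$, we need an explicit radius. We obtain one under the following condition, which allows ties.

**Assumption 2.** There are a constant $c_0>0$ and an interval $I$ of length one such that every subinterval of $I$ of length $\ell\ge M^{-1/2}$ contains at least $c_0\ell M$ entries of $\alpha$.

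**Theorem 3 (Compatibility forces identical attributes).** *Suppose Assumption 2 holds and $\|\delta^{(s)}\|^2\le h$ for all $s$. There is a constant $c_1>0$, depending only on $c_0$, with the following property. If $(1+h)K^{15}\le c_1M$ and $\Delta=0$ on the complete graph, then $\delta^{(s)}=0$ for all $s$.*

The bound $\|\delta^{(s)}\|^2\le h$ is the definition of an informative attribute in Hermes et al. (2024). In the regime of Theorem 3, their compatibility condition therefore covers only secondary attributes that are exact copies of the primary attribute. The discrepancy term in their $\ell_\infty$ bound is then zero. This limits the scope of the theory, but does not imply that the estimator performs poorly. We have not optimised the exponent 15.

## 4 Examples

The number of edges does not determine the resolution. Let $\mathcal G$ be bipartite, and let $b_j=\pm1$ indicate the side of object $j$. Give attribute $s$ the worths $y_j+\varepsilon_sb_j$, where $\varepsilon_0=0$ and the other $\varepsilon_s$ are small and nonzero. On every edge,

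$$
\bar\pi_{jl}=\frac{y_j+\bar\varepsilon b_j}{y_j+y_l},\qquad \bar\varepsilon=\sum_sw_s\varepsilon_s .
$$

These are the Bradley–Terry probabilities of the worths $y_j+\bar\varepsilon b_j$. Hence $K^*=1$, although the graph may contain half of all pairs.

The simulations of Hermes et al. (2024) draw the primary log-worths uniformly from $(-2,2)$ and centre them. By Chernoff's inequality, this design satisfies Assumption 2 with probability tending to one as $M$ grows. Their consumer study has $13$ cassava varieties and $8$ attributes. By Theorem 1, even a complete design on $13$ objects resolves only $6$ attributes. Resolving all $8$ would require $16$ varieties.

## 5 Conclusion

We have determined when pooling similar Bradley–Terry models must produce a misspecification of the same order as their variance. The threshold is exact on the complete graph and is determined up to constants on Erdős–Rényi graphs. A theory of transfer that allows a moderate number of different attributes must therefore accommodate a misspecified pooled likelihood.

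For exact compatibility of arbitrarily similar attributes, our bounds do not meet. On the complete graph it is impossible for $K\le M/2$ and possible for $K\ge M$, unless the attributes are identical. On random graphs the corresponding bounds differ by a factor of order $\log(Mp)$. Closing these gaps, and finding the best radius in (1), are directions for future work.

## References

Agler, J., & McCarthy, J. E. (2002). *Pick Interpolation and Hilbert Function Spaces*. American Mathematical Society.

Alon, N., Balla, I., Gishboliner, L., Mond, A., & Mousset, F. (2020). The minrank of random graphs over arbitrary fields. *Israel Journal of Mathematics*, 235, 63–77.

Bollobás, B. (1988). The chromatic number of random graphs. *Combinatorica*, 8, 49–55.

Bradley, R. A., & Terry, M. E. (1952). Rank analysis of incomplete block designs: I. *Biometrika*, 39, 324–345.

Chen, J. (1995). Optimal rate of convergence for finite mixture models. *Annals of Statistics*, 23, 221–233.

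Chierichetti, F., Kumar, R., & Tomkins, A. (2018). Learning a mixture of two multinomial logits. *ICML*.

Connelly, R., & Whiteley, W. (1996). Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics*, 9, 453–491.

Eremenko, A., & Gabrielov, A. (2002). Rational functions with real critical points and the B. and M. Shapiro conjecture in real enumerative geometry. *Annals of Mathematics*, 155, 105–129.

Fang, S., Han, R., Luo, Y., & Xu, Y. (2026). Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.

Golovnev, A., Regev, O., & Weinstein, O. (2018). The minrank of random graphs. *IEEE Transactions on Information Theory*, 64, 6990–6995.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. *Theoretical Computer Science*, 24, 239–277.

Hermes, S., van Heerwaarden, J., & Behrouzi, P. (2024). Multi-attribute preferences: a transfer learning approach. arXiv:2408.10558.

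Ho, N., & Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, 44, 2726–2755.

Littlestone, N., & Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1–7.

Lovász, L., Saks, M., & Schrijver, A. (1989). Orthogonal representations and connectivity of graphs. *Linear Algebra and its Applications*, 114/115, 439–454.

Löwner, K. (1934). Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, 38, 177–216.

Łuczak, T. (1991). The chromatic number of random graphs. *Combinatorica*, 11, 45–54.

Pukdee, R., Balcan, M.-F., & Ravikumar, P. (2026). What does preference learning recover from pairwise comparison data? arXiv:2602.10286.

Stieltjes, T. J. (1885). Sur certains polynômes qui vérifient une équation différentielle linéaire du second ordre et sur la théorie des fonctions de Lamé. *Acta Mathematica*, 6, 321–326.

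Zhang, X., Zhang, X., Loh, P.-L., & Liang, Y. (2022). On the identifiability of mixtures of ranking models. arXiv:2201.13132.

Zhao, Z., Piech, P., & Xia, L. (2016). Learning mixtures of Plackett–Luce models. *ICML*.

# Supplementary material

## A Proofs

Section A.1 gives the second-order expansion. Sections A.2 and A.3 treat complete and random graphs, and Section A.4 treats exact compatibility. Throughout, $D_{jl}=\|z_j-z_l\|^2$.

### A.1 Second-order expansion

Let $\mathcal H=\{x\in\mathbb R^K:\sum_sw_sx_s=0\}$, with inner product $\sum_sw_sx_sx_s'$. This space is isometric to $\mathbb R^{K-1}$. The *profile* of object $j$ is $z_j=(u_j^{(s)}-\bar u_j)_s\in\mathcal H$. The profiles satisfy $\sum_jz_j=0$ and $\sum_j\|z_j\|^2=V$. Conversely, if $z_1,\dots,z_M\in\mathcal H$ sum to zero, the attributes

$$
u_j^{(s)}=\alpha_j+\varepsilon(z_{js}-z_{j0}) \tag{3}
$$

have primary vector $\alpha$ and profiles $\varepsilon z_j$.

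**Lemma 1.** *Let $z_j,z_l$ be the profiles of two objects with $|\delta_j^{(s)}|,|\delta_l^{(s)}|\le\varepsilon\le1/10$ for all $s$. Then, for an absolute constant $C$,*
$$
\operatorname{logit}\bar\pi_{jl}=\bar u_j-\bar u_l-\tfrac12(t_{jl}+e_{jl})D_{jl},\qquad |e_{jl}|\le C\varepsilon .
$$

*Proof.* Put $x=\bar u_j-\bar u_l$ and $\xi_s=z_{js}-z_{ls}$. The $\xi_s$ have weighted mean zero and weighted second moment $D_{jl}$, and $|\xi_s|\le4\varepsilon$. We have $\sigma''(x)=-\tanh(x/2)\sigma'(x)$ and $|\sigma'''(x+\xi)|\le e^{|\xi|}\sigma'(x)$. Taylor's theorem gives

$$
\bar\pi_{jl}=\sigma(x)+\sigma'(x)\eta,\qquad \eta=-\tfrac12\tanh(x/2)D_{jl}+O(\varepsilon D_{jl}),
$$

with $|\eta|\le 1/10$. Therefore

$$
\operatorname{logit}\bar\pi_{jl}=x+\log\{1+(1-\sigma(x))\eta\}-\log\{1-\sigma(x)\eta\}=x+\eta+O(\eta^2).
$$

Finally, $\eta^2=O(\varepsilon^2D_{jl})$ and $|\tanh(x/2)-t_{jl}|\le\varepsilon$. ∎

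**Proof of Proposition 1.** Define

$$
\rho(z)=\min_a\max_{(j,l)\in\mathcal E}|t_{jl}D_{jl}-(a_j-a_l)|.
$$

This function is continuous and homogeneous of degree two. Since $D_{jl}\le2V$, Lemma 1 gives $|\Delta-\rho(z)/2|\le C\varepsilon V$ whenever $\max_s\|\delta^{(s)}\|_\infty\le\varepsilon\le1/10$.

In case (a), $\rho$ has a positive minimum $\rho_0$ over the compact set of configurations in $\mathbb R^{K-1}$ with $\sum_jz_j=0$ and $\sum_j\|z_j\|^2=1$. This minimum does not depend on the weights. Hence $\Delta\ge(\rho_0/2-C\varepsilon)V$, which proves (1). The case $K=1$ is trivial.

In case (b), translate and rescale the flex so that it lies in this compact set. Embed it isometrically in $\mathcal H$ and use (3). Then $V=\varepsilon^2$ and $\rho(\varepsilon z)=0$, so $\Delta=O(\varepsilon^3)$. ∎

**Proof of Corollary 1.** Let $\hat\Delta$ be the incompatibility of the empirical edge proportions. The distance to a subspace is Lipschitz, so $\hat\Delta-\Delta=O_P(n^{-1/2})$, uniformly over bounded parameters. By (1), the test that rejects when $\hat\Delta>r_nn^{-1/4}$ proves (a).

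For (b), take $\varepsilon=r_n$ in Proposition 1(b), so that $\Delta=o(n^{-1/2})$. The Kullback–Leibler divergence from the Bradley–Terry model attaining $\Delta$ is at most $n|\mathcal E|\Delta^2/8\to0$. Pinsker's inequality completes the proof. ∎

### A.2 Complete graph

In this section and the next, the entries of $\alpha$ are distinct.

**Lemma 2.** *(a) Let $i,j,l$ be distinct. If $(z_j,a_j)=(z_l,a_l)$ and the equation in (2) holds for $(i,j)$ and $(i,l)$, then $(z_i,a_i)=(z_j,a_j)$.*

*(b) The points of a flex on the complete graph are distinct, and*
$$
\langle z_j-z_i,\ z_l-z_j\rangle<0\qquad\text{whenever }\alpha_i<\alpha_j<\alpha_l. \tag{4}
$$

*Proof.* For (a), subtracting the two equations gives $(t_{ij}-t_{il})D_{ij}=0$. Thus $z_i=z_j$, and then $a_i=a_j$.

For (b), $z_j=z_l$ would imply $a_j=a_l$, and by (a) all points would coincide. Next, $t_{li}>\max\{t_{ji},t_{lj}\}>0$, so

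$$
t_{li}D_{il}=t_{ji}D_{ij}+t_{lj}D_{jl}<t_{li}(D_{ij}+D_{jl}).
$$

This is equivalent to (4). ∎

**Lemma 3.** *A flex on the complete graph whose affine hull has dimension $d$ has at most $2d+1$ points.*

*Proof.* Label the objects $0,\dots,N$ in increasing order of $\alpha$, and use induction on $N$. The case $N=1$ is immediate. If $z_0$ lies outside the affine hull of the other points, those points form a flex of dimension $d-1$, and the induction hypothesis applies.

Otherwise, translate so that $z_0=0$ and $a_0=0$, and identify the span of the points with $\mathbb R^d$. The vectors $(z_j,1)$, $j\ge1$, then span $\mathbb R^{d+1}$. For $j\ge1$, put

$$
x_j=1/t_{j0}>1,\qquad g_j=\tfrac12(x_j-1/x_j)\|z_j\|^2>0 .
$$

The $x_j$ are strictly decreasing. We have $a_j=\|z_j\|^2/x_j$ and $t_{jl}=(x_l-x_j)/(x_jx_l-1)$. Substituting these into (2) gives

$$
(x_j-x_l)\langle z_j,z_l\rangle=g_j-g_l. \tag{5}
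$$

Let $\xi_j=(z_j,1)$ and $\xi_j'=(x_jz_j,-g_j)$. Equation (5) says that $\langle\xi_j',\xi_l\rangle=\langle\xi_j,\xi_l'\rangle$ for all $j,l$. Since the $\xi_l$ span, every linear relation among the $\xi_j$ also holds among the $\xi_j'$. Thus $\xi_j\mapsto\xi'_j$ defines a symmetric linear map. Writing it in blocks gives a symmetric matrix $A$, a vector $b$ and a scalar $b_0$ with

$$
(x_jI-A)z_j=b,\qquad g_j=b_0-\langle b,z_j\rangle. \tag{6}
$$

Let $q_1<\dots<q_m$ be the eigenvalues of $A$ whose eigenspaces are not orthogonal to $b$. Let $b_1,\dots,b_m$ be the corresponding projections of $b$. Call $j\ge1$ *regular* if $x_j$ is not an eigenvalue of $A$.

If $x_j$ is an eigenvalue, (6) shows that $b$ is orthogonal to its eigenspace. There are therefore at most $d-m$ irregular indices. It suffices to show that there are at most $2m$ regular indices, since then $N\le d+m\le2d$.

If $m=0$, a regular index would give $z_j=0=z_0$, contrary to Lemma 2. Suppose $m\ge1$, and define

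$$
z(x)=\sum_{k=1}^m\frac{b_k}{x-q_k},\qquad g(x)=b_0-\sum_{k=1}^m\frac{\|b_k\|^2}{x-q_k}.
$$

For regular $j$, we have $z(x_j)=z_j$, $g(x_j)=g_j$ and $g'(x_j)=\|z_j\|^2$. We also set $x_0=\infty$, so that $z(x_0)=z_0$.

The set $(1,\infty]\setminus\{q_1,\dots,q_m\}$ has at most $m+1$ components. On each of them, all the functions $1/(x-q_k)$ are decreasing. Since the $b_k$ are orthogonal, successive increments of $z(x)$ within a component have a positive inner product. By (4), each component contains at most two points among $x_0$ and the regular $x_j$. There are thus at most $2m+1$ regular indices.

Suppose that there are exactly $2m+1$. Then all $q_k$ exceed one, and some regular $x_j$ exceeds $q_m$. From $g(x_j)>0$ we obtain $b_0>0$, and hence $g>0$ on $[-1,1]$. The function

$$
H(x)=(x^2-1)g'(x)-2xg(x)
$$

vanishes at every regular $x_j$, by the definition of $g_j$. It also satisfies $H(-1)>0>H(1)$, so it has a further zero in $(-1,1)$. The nonzero polynomial $H(x)\prod_k(x-q_k)^2$ then has $2m+2$ zeros, although its degree is at most $2m+1$. This is a contradiction. ∎

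**Lemma 4.** *For $d\ge1$ and any $0<y_1<\dots<y_{2d+1}$, the complete graph has a flex in $\mathbb R^d$.*

*Proof.* For $q$ in the box $\prod_{k=1}^d[y_{2k},y_{2k+1}]$, put

$$
\lambda(q)=\sum_{j=1}^{2d+1}\frac1{y_j}-\sum_{k=1}^d\frac2{q_k}
\ \ge\ \sum_{k=1}^d\Big(\frac1{y_{2k-1}}-\frac1{y_{2k}}\Big)+\frac1{y_{2d+1}}>0 .
$$

In the interior of the box, define

$$
F_k(q)=\sum_j\frac1{q_k-y_j}+\frac{\lambda(q)}{1+\lambda(q)q_k}-\frac2{q_k}-\sum_{r\ne k}\frac2{q_k-q_r}.
$$

The intervals defining the box are disjoint. Therefore $(q_k-y_{2k})(y_{2k+1}-q_k)F_k(q)$ extends continuously to the closed box. It is positive on the face $q_k=y_{2k}$ and negative on the opposite face. By the Poincaré–Miranda theorem, there is an interior point $q$ at which all $F_k$ vanish. Fix this point, write $\lambda=\lambda(q)$, and let

$$
f(y)=\frac{(1+\lambda y)\prod_j(y-y_j)}{y^2\prod_k(y-q_k)^2}.
$$

The equation $F_k(q)=0$ says that $f$ has zero residue at $q_k$. The definition of $\lambda$ says the same at $0$. Hence $f=a'$ for a function of the form

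$$
a(y)=\lambda y+\frac{\mu_0}{y}+\sum_{k=1}^d\frac{\mu_k}{y-q_k}.
$$

An odd number of the $y_j$ exceed $q_k$. The coefficient of $(y-q_k)^{-2}$ in $f$ is therefore negative, so $\mu_k>0$ for $k\ge1$. Checking each term of $a$ separately gives the identity

$$
\{a(y)-a(\tilde y)\}\frac{y+\tilde y}{y-\tilde y}
=ya'(y)+\tilde ya'(\tilde y)+\sum_{k=1}^d\mu_kq_k\Big(\frac1{y-q_k}-\frac1{\tilde y-q_k}\Big)^2 .
$$

Since $a'(y_j)=0$ for every $j$, the distinct points $z_j=\big(\sqrt{\mu_kq_k}/(y_j-q_k)\big)_{k=1}^d$ and the numbers $a_j=a(y_j)$ satisfy (2). ∎

**Proof of Theorem 1.** By Lemma 3, every flex has dimension at least $\lceil(M-1)/2\rceil=\lfloor M/2\rfloor$. Lemma 4 gives a flex of this dimension. When $M$ is even, we apply it with one extra object and then discard that object. Proposition 1 completes the proof. ∎

### A.3 Random graph

Put $\nu=Mp$ and $R=48(\log\nu)/p$. We assume that $\nu\ge24\log M$ and that $M$ is sufficiently large.

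**Lemma 5.** *With probability $1-O(M^{-5})$, for every $U\subsetneq\mathcal V$ with $|U|\ge R/8$, some vertex outside $U$ has at least two neighbours in $U$.*

*Proof.* Let $n=|U|$, so that $np\ge6\log\nu$. A given outside vertex has at most one neighbour in $U$ with probability at most $(1+np)e^{1-np}\le e^{-np/2}$. These events are independent across outside vertices. With $k=\min\{n,M-n\}$, the sets of size $n$ contribute at most

$$
\binom Mn e^{-pn(M-n)/2}\le\big(Me^{-\nu/4}\big)^k\le M^{-5k}.
$$

Summing over $n$ proves the lemma. ∎

The next lemma is a sample-compression argument in the sense of Littlestone and Warmuth (1986). We use the following form of Bézout's inequality (Heintz, 1983). Let $X$ be an irreducible complex affine variety, and let $f$ be a polynomial of degree at most $\kappa$ that does not vanish identically on $X$. Then the components of $X\cap\{f=0\}$ have dimension $\dim X-1$, and their degrees sum to at most $\kappa\deg X$.

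**Lemma 6.** *Let $f_1,\dots,f_N$ be polynomials of degree at most $\kappa$ in at most $\tau$ variables, where $\kappa\ge1$. Select each index independently with probability $p$. Consider the event that there is a point at which all selected polynomials vanish and at least $m$ of the $N$ polynomials do not. Its probability is at most*
$$
e^{-pm}\sum_{0\le i\le\tau}\frac{(Np\kappa)^i}{i!}.
$$

*Proof.* A *chain* consists of indices $e_1<\dots<e_i$ and irreducible varieties $X_0\supsetneq\dots\supsetneq X_i$. Here $X_0$ is the whole space and $X_r$ is a component of $X_{r-1}\cap\{f_{e_r}=0\}$. Every chain has length $i\le\tau$. By Bézout's inequality, there are at most $\binom Ni\kappa^i$ chains of length $i$.

Given a point as in the statement, scan the selected indices in increasing order. Whenever the polynomial does not vanish identically on the current variety, pass to a component of the intersection that contains the point. This produces a chain whose indices are all selected.

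Let $\mathcal N$ be the set of indices whose polynomials do not vanish identically on the last variety. This set is determined by the chain, has at least $m$ elements, and contains no selected index. For a fixed chain with $|\mathcal N|\ge m$, these requirements hold with probability at most $p^i(1-p)^m$. A union bound completes the proof. ∎

**Lemma 7.** *With probability $1-O(M^{-5})$, there is no set $U\subseteq\mathcal V$ of size $n\ge R$ and real skew-symmetric matrix $B$, indexed by $U$, with the following properties:*

1. *$B$ vanishes on the edges of $\mathcal G$ inside $U$;*
2. *$B$ is nonzero on exactly $m\ge nR/8$ unordered pairs;*
3. *$B$ has a row basis $J$ with $|J|\le n/R$ and at most $4m/R$ nonzero entries in total.*

*Proof.* Fix $n$ and $m$, and put $\tau=4m/R\ge n/2$. We use $M/R\le\nu$ and the inequality $\sum_{i\le\tau}x^i/i!\le(ex/\tau)^\tau$ for $x\ge\tau$.

The number of choices of $U$ and $J$ is at most $(2eM/n)^n\le(2e\nu)^{2\tau}$. The rows in $J$ have at most $\nu n\le2\tau\nu$ entries, so there are at most $(2e\nu)^\tau$ choices for their support.

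Fix these choices. Let $Y$ be the $J\times U$ matrix with indeterminates on the support and zeros elsewhere. Let $Y_j$ be its $j$th column and $Y_J$ its $J\times J$ block. For $j<l$ in $U$, define

$$
f_{jl}=Y_j^T\operatorname{adj}(Y_J)\,Y_l .
$$

These polynomials have at most $\tau$ variables and degree at most $|J|+1\le2\nu$.

For a matrix $B$ as in the statement, $J$ indexes both a row basis and a column basis. Thus $B_{JJ}$ is invertible and $B=B_{UJ}B_{JJ}^{-1}B_{JU}$. At $Y=B_{JU}$ we therefore have $f_{jl}=-\det(B_{JJ})B_{jl}$, so the event in Lemma 6 occurs. Since $\binom n2p\cdot2\nu\le2\tau\nu^2$, that event has probability at most $(2e\nu^2)^\tau e^{-pm}$.

For the given $n$ and $m$, the total probability is at most

$$
\{(2e)^4\nu^5\}^\tau e^{-pm}\le\exp(6\tau\log\nu-pm)=e^{-pm/2}.
$$

Finally, $(\log\nu)/p\ge\log\nu+\log(1/p)=\log M$, so $pm\ge pR^2/8\ge288\log M$. Summing over the at most $M^3$ pairs $(n,m)$ proves the lemma. ∎

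**Proof of Theorem 2.** For the upper bound, take a proper colouring of $\mathcal G$. Let $v_j\in\mathbb R^{\chi(\mathcal G)}$ be the standard basis vector of the colour of $j$, and set

$$
z_j=v_j/\sqrt{y_j},\qquad a_j=-1/y_j. \tag{7}
$$

On each edge, $D_{jl}=1/y_j+1/y_l$, so (2) holds. Hence $K^*\le\chi(\mathcal G)$. For $Mp\to\infty$ and $p\le1/2$, the results of Bollobás (1988) and Łuczak (1991) give

$$
\chi(\mathcal G)=(1+o(1))\frac{M\log\{1/(1-p)\}}{2\log(Mp)}
$$

with probability tending to one. This is eventually at most $\nu/\log\nu$.

For the lower bound, work on the events of Lemmas 5 and 7, which do not involve $\alpha$. Suppose that some $\alpha$ with distinct entries has a flex in $\mathbb R^d$ with $2d+6\le M/R$. For all pairs, define

$$
B_{jl}=(y_j-y_l)D_{jl}-(y_j+y_l)(a_j-a_l).
$$

This matrix is skew-symmetric and vanishes on $\mathcal E$. Moreover, $B_{jl}$ is a fixed bilinear form evaluated at $\phi_j$ and $\phi_l$, where

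$$
\phi_j=(1,y_j)\otimes(1,z_j,\|z_j\|^2,a_j)\in\mathbb R^{2d+6}.
$$

Choose a nonempty set $U$ that maximises $|U|/\dim\operatorname{span}\{\phi_j:j\in U\}$. Write $n=|U|$ and let $k$ be this dimension. Comparison with $\mathcal V$ gives $n/k\ge R$. Let $m$ be the number of unordered pairs in $U$ on which $B$ is nonzero. We show that $B_{UU}$ has properties 2 and 3 of Lemma 7.

*Property 2.* Group the objects into classes with the same value of $(z_j,a_j)$. No class is all of $\mathcal V$. By Lemma 2(a), a vertex outside a class has at most one neighbour in it. Lemma 5 then shows that every class has fewer than $R/8$ elements.

Join two objects of $U$ if they belong to the same class or if $B_{jl}\ne0$. The average degree $\bar d$ of this auxiliary graph satisfies $1+\bar d\le2m/n+R/8$.

An independent set with at least two elements satisfies the equation in (2) on all its pairs. Its points are distinct, because $z_j=z_l$ and $B_{jl}=0$ would put $j$ and $l$ in the same class. It is thus a flex on a complete graph. Its affine dimension is at most $k-1$, since $(1,z_j)$ is a linear image of $\phi_j$.

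By Lemma 3, every independent set has at most $2k-1$ elements. Turán's theorem gives one of size at least $n/(1+\bar d)$. Hence $1+\bar d\ge R/2$, and so $m\ge nR/8$.

*Property 3.* Here we follow Golovnev et al. (2018). Order $U$ by nondecreasing number of nonzero entries in the rows of $B_{UU}$. Select a basis of the $\phi_j$ greedily in this order, at positions $i_1<\dots<i_k$. The first $i_r-1$ vectors span a space of dimension $r-1$. By the choice of $U$,

$$
i_r\le\lfloor(r-1)n/k\rfloor+1 .
$$

Row $i_r$ therefore has no more nonzero entries than any row in positions $\lfloor(r-1)n/k\rfloor+1,\dots,\lfloor rn/k\rfloor$. These $k$ blocks are disjoint, and each contains at least $R/2$ rows. The selected rows thus have at most $2m/(R/2)=4m/R$ nonzero entries in total. By bilinearity they span the row space of $B_{UU}$, so they contain a row basis of size at most $k\le n/R$.

This contradicts Lemma 7. Every flex therefore has dimension

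$$
d>\frac{M}{2R}-3=\frac{\nu}{96\log\nu}-3\ge\frac{\nu}{100\log\nu}
$$

for sufficiently large $M$. ∎

### A.4 Exact compatibility

**Proof of Proposition 2.** We construct unit vectors $v_j$ that are orthogonal along edges, such that the neighbours of each vertex have linearly independent vectors. If $K\ge M$, take the standard basis of $\mathbb R^M$.

If $K\ge2d_{\max}+1$, choose the vectors successively in $\mathbb R^{2d_{\max}}$, in the manner of Lovász et al. (1989). Orthogonality to the earlier neighbours leaves a subspace of dimension at least $d_{\max}$. The independence requirements exclude finitely many subspaces of dimension at most $d_{\max}-1$, so a choice is always available.

In either case, (7) is a flex of affine dimension at most $K-1$. Centre it and embed it in $\mathcal H$. At each vertex $j$, the vectors $z_j-z_l$, with $l$ adjacent to $j$, are linearly independent. The gradients of the functions $D_{jl}$, $(j,l)\in\mathcal E$, are therefore linearly independent. By translation invariance, this remains true on the space of centred configurations.

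For the attributes (3), consider

$$
\Phi_{jl}(\varepsilon,z)=-2\varepsilon^{-2}\{\operatorname{logit}\bar\pi_{jl}-(\bar u_j-\bar u_l)\}.
$$

The expression in braces is analytic. By Lemma 1, $\Phi$ extends analytically to $\varepsilon=0$, with $\Phi_{jl}(0,z)=t_{jl}D_{jl}$. Since $t_{jl}\ne0$, its derivative in $z$ is onto at our flex. The implicit function theorem gives configurations $z(\varepsilon)$, converging to the flex, with $\Phi_{jl}(\varepsilon,z(\varepsilon))=a_j-a_l$ on every edge. For small $\varepsilon>0$, the corresponding attributes have $\Delta=0$ and $V>0$. ∎

The last lemma shows that agreement on one untied pair spreads to all objects.

**Lemma 8.** *Suppose $\Delta=0$ on the complete graph. If two objects with $\alpha_j\ne\alpha_l$ have the same profile, then all attributes are identical.*

*Proof.* Put $x=\alpha_j-\alpha_l$. Every attribute, and hence also the pooled model, has log-worth difference $x$ on this pair. For another object $i$, let $\pi_s=\sigma(u_i^{(s)}-u_j^{(s)})$, and define $\psi(\pi)=\sigma(\operatorname{logit}\pi+x)$. Compatibility on $(i,j)$ and $(i,l)$ gives

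$$
\sum_sw_s\psi(\pi_s)=\psi\Big(\sum_sw_s\pi_s\Big).
$$

Since $x\neq0$, the function $\psi(\pi)=e^x\pi/(1-\pi+e^x\pi)$ is strictly convex or strictly concave. The $\pi_s$ are therefore equal. The log-worth vectors thus differ only by constants, and they are all centred. ∎

**Proof of Theorem 3.** Assume $K\ge2$, and put $\gamma=c_2K^{-2}$ for a small absolute constant $c_2$. The constants hidden in $O(\cdot)$, $\lesssim$ and $\gtrsim$ below are absolute and do not depend on $c_2$.

*Choice of objects.* At most $Kh\gamma^{-6}$ objects have $\max_s|\delta_j^{(s)}|>\gamma^3$. If $c_1$ is small enough, this number is less than $c_0\gamma M$, and $\gamma\ge M^{-1/2}$. Every subinterval of $I$ of length $\gamma$ then contains the primary log-worth of an object with $\max_s|\delta_j^{(s)}|\le\gamma^3$.

For $k=1,\dots,K$, let $x_k=\inf I+(k-1)/K$. Choose one such object in each of the intervals $[x_k,x_k+\gamma]$, $[x_k+2\gamma,x_k+3\gamma]$ and $[x_k+4\gamma,x_k+5\gamma]$. This gives $K$ triples. If $u$ is the pooled log-worth vector and $a=2(\bar u-u)$, Lemma 1 gives

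$$
(t_{jl}+e_{jl})D_{jl}=a_j-a_l,\qquad e_{jl}=O(\gamma^3), \tag{8}
$$

for all chosen objects. Suppose that the attributes are not identical. By Lemma 8, the chosen profiles are distinct. Rescale $z$ and $a$ in (8) so that the largest $D_{jl}$ among the chosen objects equals one.

*One triple.* Let $i,j,l$ be the objects of triple $k$, in increasing order of $\alpha$, and put $\beta_k=D_{ij}+D_{jl}\le2$. Some chosen object $r$ has $D_{rj}\ge1/4$. Adding (8) around the triangle $r,i,j$ gives

$$
(t_{ri}-t_{rj})D_{rj}=t_{ri}(D_{rj}-D_{ri})+t_{ji}D_{ij}+O(\gamma^3)\le3\sqrt{D_{ij}}+O(\gamma^3).
$$

Since $t_{ri}-t_{rj}\gtrsim\gamma$, we obtain $\beta_k\gtrsim\gamma^2$. Equation (8) also gives $|a_i-a_j|+|a_l-a_j|\lesssim\gamma\beta_k$.

Write $\alpha_j=\lambda\alpha_i+(1-\lambda)\alpha_l$, so that $\lambda\in[1/4,3/4]$. Define the second difference

$$
\Lambda_kf=f_j-\lambda f_i-(1-\lambda)f_l,
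$$

and let $v_k=\Lambda_kz=\lambda(z_j-z_i)-(1-\lambda)(z_l-z_j)$. The coefficient $t_{li}$ exceeds both $t_{ji}$ and $t_{lj}$ by an amount of order $\gamma$. The proof of (4) therefore also applies to (8), and it gives

$$
\|v_k\|^2\ge\beta_k/16 .
$$

*Two triples.* Let $k\ne k'$, let $j$ and $j'$ be the middle objects of these triples, and put $\Gamma=|k-k'|/K$. The primary log-worths of the two triples differ by amounts of order $\Gamma$. For $r$ in triple $k$ and $r'$ in triple $k'$, Equation (8) gives

$$
D_{rr'}=\{(a_r-a_j)+(a_j-a_{j'})+(a_{j'}-a_{r'})\}\coth\frac{\alpha_r-\alpha_{r'}}2+O(\gamma^3/\Gamma),
$$

where $|a_j-a_{j'}|\lesssim\Gamma$. The coefficients of each second difference sum to zero, so $\langle v_k,v_{k'}\rangle=-\tfrac12\Lambda_k\Lambda_{k'}D$.

Applied to a smooth function $f$ of the log-worth, a second difference is $O(\gamma^2\sup|f''|)$. On the relevant range, the second and fourth derivatives of $\coth(x/2)$ are $O(\Gamma^{-3})$ and $O(\Gamma^{-5})$. We use this cancellation in $r'$ for the first term in braces, in both variables for the second, and in $r$ for the third. This gives

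$$
|\langle v_k,v_{k'}\rangle|\lesssim\frac{\gamma^3(\beta_k+\beta_{k'})}{\Gamma^3}+\frac{\gamma^4}{\Gamma^4}+\frac{\gamma^3}{\Gamma}.
$$

Using $\gamma^2\lesssim\beta_k\le2$ and $\Gamma\le1$, we obtain

$$
\sum_{k'\ne k}\frac{|\langle v_k,v_{k'}\rangle|}{\|v_k\|\,\|v_{k'}\|}
\lesssim\sum_{k'\ne k}\Big(\frac{\gamma^2K^4}{|k-k'|^4}+\frac{\gamma K}{|k-k'|}\Big)
\lesssim c_2^2+c_2 .
$$

For small $c_2$, the Gram matrix of the normalised vectors $v_1,\dots,v_K$ is strictly diagonally dominant. These $K$ vectors are then linearly independent. They lie in $\mathcal H$, which has dimension $K-1$, a contradiction. ∎
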